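# Two Lookaheads Suffice: Exact Reward Tilting of Flow and Diffusion-based Models with Reward-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free guidance steers a generative process using a few lookahead samples per step. The usual estimators of Doob's guidance are biased. Steepest Guidance has an unbiased estimator, but it does not target the reward-tilted distribution. We ask whether any rule with a fixed number of lookaheads can be exact, and show that two suffice if their rewards also set the noise level. The continuous-time dynamics of our rule has the tilted marginals for every bounded reward, with no mixing or smoothness assumption. Its first-order expansion in the reward is Steepest Guidance. Conversely, no rule with reward-independent noise has these marginals, whatever the number of lookaheads. We determine exactly which noise ranges allow an exact rule with $k$ lookaheads, and prove a $\tilde O(1/L)$ total variation bound for an $L$-step implementation.

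## 1 Introduction

A central task in inference-time alignment is to sample from $\nu_1\propto e^{\lambda r}\pi_1$, where $\pi_1$ is a pretrained model and $r$ is a reward. Doob's $h$-transform does so by adding a drift proportional to $\nabla h_t/h_t$. Training-free methods estimate this ratio from $k$ *lookaheads*, which are samples of the final output given the current state. Smaller steps average out the variance of the estimate, but its bias remains (Dandapanthula & Boffi, 2026).

Takakura et al. (2026) avoid the ratio. Their Steepest Guidance follows the gradient of the expected reward, which can be estimated without bias. Their regularized variant adds Langevin noise and approaches $\nu_1$ as its strength tends to infinity, under a log-Sobolev inequality and regularity conditions. This leaves a basic question:

> *Is there a guided process that is exact and whose coefficients all have unbiased estimators from finitely many lookaheads?*

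We show that there is, and that the reward must enter the noise. Our contributions are the following.

- **An exact rule.** We introduce *Leave-One-Out Guidance*, which is exact for every $k\ge2$ (Theorem 3). For $k=2$ it multiplies the noise variance by $2\cosh(\lambda(r_1-r_2))-1$. Its discretization converges with $k$ held fixed (Theorem 4).
- **A sharp converse.** No rule with reward-independent noise is exact. For rewards in $[0,1]$, an exact rule with variance multiplier in $[a_-,a_+]$ exists if and only if $\frac{a_+-a_-}{a_++a_-+2}\ge\tanh^k(\lambda/2)$ (Theorem 6).
- **Optimality.** The $\cosh$ multiplier is forced for two-lookahead rules that leave the noise unchanged when the rewards agree. For $2\le k\le e^\lambda-1$, the worst-case mean noise of our rule is optimal up to an absolute constant (Theorem 7).

These results concern guidance along a single trajectory. They do not improve on the query complexity of rejection sampling, which needs at most $e^\lambda$ complete samples on average.

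### 1.1 Related Work

**Guidance with Finitely Many Lookaheads.** The error bound for DOIT (Q. Zhu et al., 2026) contains a term that vanishes only as $k\to\infty$. Guo et al. (2026) quantify finite-sample attenuation in a Gaussian mixture. Dandapanthula & Boffi (2026) give a damping schedule that removes the plug-in bias for isotropic Gaussian data and quadratic rewards. Other corrections use several trajectories, through resampling (Wu et al., 2023) or an outer Metropolis–Hastings chain (Y. Zhu et al., 2026). The latter also uses two queries per step, but its guarantee requires more and more complete trajectories, or accurate value functions. We know of no earlier rule of the kind defined below that is exact for general data and rewards.

**State-Dependent Noise.** It is known that the diffusion coefficient can be changed without changing an invariant law or a path of marginals (Roberts & Stramer, 2002; Ma et al., 2015; Singh & Fischer, 2024). We use this freedom to cancel Doob's denominator. Pseudo-marginal MCMC (Andrieu & Roberts, 2009) also obtains exactness from noisy weights, by storing an estimate and rejecting proposals. Our rule does neither. Our converse builds on the classical fact that a fixed sample size gives unbiased estimators only of polynomial functionals (Halmos, 1946).

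## 2 Preliminaries

### 2.1 Flow and Diffusion-based Models

Let $\pi_1$ be a law on $\mathbb R^d$ with a density and finite second moment. Let $\varphi_t(y\mid z)$ be the density of $\mathcal N(\alpha_tz,\beta_t^2I)$, and put $\pi_t(y)=\int\varphi_t(y\mid z)\pi_1(dz)$. We use the two schedules of Takakura et al. (2026):

$$(\alpha_t,\beta_t,\sigma_t^2)=\Big(t,\ 1-t,\ \tfrac{2(1-t)}t\Big)\ \text{(flow)},\qquad \Big(\sqrt t,\ \sqrt{1-t},\ \tfrac1t\Big)\ \text{(diffusion)}.$$

The base process is $dY_t=b_t(Y_t)dt+\sigma_tdW_t$, where $b_t=f_t+\sigma_t^2\nabla\log\pi_t$ and $f_t(y)=\dot\alpha_ty/\alpha_t$. Both schedules satisfy $\frac d{dt}\beta_t^2=2\beta_t^2\dot\alpha_t/\alpha_t-\sigma_t^2$. Hence every mixture $p_t$ of the kernels $\varphi_t(\cdot\mid z)$ solves

$$\partial_tp_t=-\operatorname{div}(f_tp_t)-\tfrac12\sigma_t^2\Delta p_t.\tag{1}$$

### 2.2 Reward Tilting

Fix $\lambda>0$ and write $K=e^\lambda$. Rewards are measurable with values in $[0,1]$, which covers all bounded rewards after shifting and rescaling. A reward may be *randomized*, meaning that each evaluation uses fresh randomness, as with a stochastic decoder. Define

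$$w(z)=\mathbb E[e^{\lambda r}\mid z],\qquad \nu_1\propto w\pi_1,\qquad h_t(y)=\mathbb E[w(Y_1)\mid Y_t=y].$$

The noised target is $\nu_t=\int\varphi_t(\cdot\mid z)\nu_1(dz)\propto h_t\pi_t$. It solves (1) and satisfies $\pi_t/K\le\nu_t\le K\pi_t$.

For deterministic $r$, the objective $J(\mu)=\mathbb E_\mu r-\lambda^{-1}\mathrm{KL}(\mu\mid\pi_1)$ satisfies $J(\nu_1)-J(\mu)=\lambda^{-1}\mathrm{KL}(\mu\mid\nu_1)$.

### 2.3 Lookahead Rules

At the state $(t,y)$, draw $z_1,\dots,z_k$ independently from $\pi_1(\cdot\mid Y_t=y)$ and observe their rewards $r_1,\dots,r_k$. Write $\mathbb E_{t,y}$ for the corresponding expectation. Set $w_i=e^{\lambda r_i}$ and

$$S_i=\nabla_y\log\pi_1(z_i\mid Y_t=y)=\frac{\alpha_tz_i-y}{\beta_t^2}-\nabla\log\pi_t(y).$$

**Definition 1 (Lookahead rule).** A *$k$-lookahead rule* consists of a vector $\hat g$ and a positive semidefinite matrix $\hat A$, both Borel functions of $(t,y,z_{1:k},r_{1:k})$. These functions may depend arbitrarily on $\pi_1$ and $\lambda$. We require $|\hat g|+\|\hat A\|\le H(t,y,z_{1:k})$ for some $H$ with $\mathbb E_{t,y}H$ locally integrable on $(0,1)\times\mathbb R^d$.

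With $g_t(y)=\mathbb E_{t,y}\hat g$ and $A_t(y)=\mathbb E_{t,y}\hat A$, the *mean dynamics* of the rule is

$$dY_t=(b_t+g_t)(Y_t)\,dt+\sigma_tA_t(Y_t)^{1/2}dW_t.\tag{2}$$

The rule is *exact for $r$* if, for each $\varepsilon\in(0,1)$, equation (2) has a weak solution with $Y_t\sim\nu_t$ for all $t\in[\varepsilon,1]$. It is *exact* if this holds for every reward.

Equation (2) is the SDE associated with the update $y\mapsto y+(b_t+\hat g)\Delta t+\sigma_t\sqrt{\Delta t}\,\hat A^{1/2}\zeta$, where $\zeta$ is standard Gaussian. Section 4.2 treats the weaker requirement that only the final law be correct.

A rule has *score form* if

$$\hat g=\sigma_t^2\Big(c_0\nabla\log\pi_t(y)+\sum_{i=1}^kc_iS_i\Big),\qquad\hat A=aI,$$

where $c_0,\dots,c_k$ and $a\ge0$ are bounded functions of $r_{1:k}$ alone. The derivative-free rules in Takakura et al. (2026) have this form. In the table, $\bar r_{-i}$ is the average of the rewards other than $r_i$.

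| Rule | $c_i$ for $i\ge1$ | $c_0$ | $a$ |
|---|---|---|---|
| REINFORCE estimate of Doob's guidance | $w_i/\sum_jw_j$ | $0$ | $1$ |
| Steepest Guidance | $\lambda(r_i-\bar r_{-i})/k$ | $0$ | $1$ |
| Regularized Steepest Guidance, strength $\gamma$ | $\gamma(r_i-\bar r_{-i})/k$ | $\gamma/\lambda$ | $1+2\gamma/\lambda$ |

## 3 Proposed Method: Leave-One-Out Guidance

Equation (1) does not involve the reward. We may add to its formal generator any operator that preserves $\nu_t$. In particular, for a smooth function $m\ge1/2$, the generator

$$f_t\cdot\nabla-\tfrac12\sigma_t^2\Delta+\sigma_t^2\,\nu_t^{-1}\operatorname{div}(m\,\nu_t\nabla\,\cdot\,)$$

has $\nu_t$ as a solution of its forward equation. Doob's process is the case $m=1$. The denominator $h_t$ appears only through $m\nabla h_t/h_t$, so it cancels when $m$ has $h_t$ as a factor. Independent lookaheads give unbiased estimates of such products.

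**Proposition 2.** *For each $i$, let $\hat q_i$ be a bounded Borel function of the rewards other than $r_i$. Put*

$$\rho_i=w_i\hat q_i,\qquad\hat\kappa=\frac1k\sum_{i=1}^k\rho_i-1,$$

*and suppose that $\hat\kappa\ge-1/2$ always. Then the following rule is exact:*

$$\hat g=\sigma_t^2\Big[\frac1k\sum_{i=1}^k(\rho_i-1)S_i+\hat\kappa\Big(\nabla\log\pi_t(y)+\sum_{i=1}^kS_i\Big)\Big],\qquad\hat A=(1+2\hat\kappa)I.\tag{3}$$

The proof is in Appendix B.

### 3.1 Exactness with Two or More Lookaheads

For $k\ge2$, *Leave-One-Out Guidance* is the rule (3) with

$$\rho_i=\frac{w_i}{\frac1{k-1}\sum_{j\ne i}w_j}.\tag{4}$$

It depends only on reward differences, so the range of the reward need not be known to run it.

**Theorem 3.** *Leave-One-Out Guidance has $\hat\kappa\ge0$ and is exact for every $k\ge2$. Its mean noise satisfies*

$$I\preceq A_t(y)\preceq\Big(1+\frac{2(e^{\lambda/2}-1)^2}{k-1}\Big)I.$$

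*If (2) starts from the unguided law $\pi_\varepsilon$, its output law $\pi_1^g$ satisfies*

$$\mathrm{KL}(\pi_1^g\mid\nu_1)\le\frac{\alpha_\varepsilon^2}{2\beta_\varepsilon^2}\,W_2^2(\pi_1,\nu_1).$$

The proof is in Appendix C. The optimality gap in $J$ is therefore $O(\varepsilon^2)$ for flows and $O(\varepsilon)$ for diffusions. The bound of Takakura et al. (2026) has a further term, with prefactor $\gamma^{-2}$, that involves log-Sobolev and regularity constants. Here that term and those assumptions are absent.

For $k=2$ and $D=\lambda(r_1-r_2)$, the rule is

$$\begin{aligned}\hat g/\sigma_t^2&=\tfrac12\sinh(D)(S_1-S_2)+(\cosh D-1)\big(\nabla\log\pi_t+\tfrac32(S_1+S_2)\big),\\ \hat A&=(2\cosh D-1)I.\end{aligned}$$

Extra noise appears only when the lookaheads disagree. For example, take a $\{0,1\}$-valued reward with conditional success probability $u$. Then $A_t=(1+4(\cosh\lambda-1)u(1-u))I$, which returns to $I$ once the outcome is decided.

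**Remark (Relation to Steepest Guidance).** As $\lambda\to0$, we have $\rho_i-1=\lambda(r_i-\bar r_{-i})+O(\lambda^2)$ and $\hat\kappa=O(\lambda^2)$. So the first-order part of (3) is precisely the Steepest Guidance estimator with a leave-one-out baseline, the version used in the experiments of Takakura et al. (2026). The terms $\hat\kappa\nabla\log\pi_t$ and $1+2\hat\kappa$ match their regularization, with $\hat\kappa$ replacing the constant $\gamma/\lambda$.

### 3.2 Implementation with Finitely Many Steps

We use the coordinates $x=y/\alpha_t$ and $\tau=\beta_t^2/\alpha_t^2$, in which a noisy sample is $z+\sqrt\tau\,\xi$ with $\xi$ standard Gaussian. The algorithm is an Euler scheme for (3). One extra lookahead $z_0$, whose reward is not evaluated, replaces the posterior mean.

**Algorithm 1.** Fix $\tau_0>\tau_L>0$. Set $\delta=1-(\tau_L/\tau_0)^{1/L}$ and $\tau_l=(1-\delta)^l\tau_0$. Draw $x_0\sim\mathcal N(0,\tau_0I)$. For $l=0,\dots,L-1$:

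1. Draw $z_0,\dots,z_k$ independently from the posterior given $x_l$ at noise level $\tau_l$.
2. Evaluate $r_1,\dots,r_k$. Using (4), compute $\hat\kappa$ and $c_i=(\rho_i-1)/k+\hat\kappa$.
3. With a fresh $\zeta_l\sim\mathcal N(0,I)$, set

$$x_{l+1}=x_l+\delta\Big[(1+\hat\kappa)(z_0-x_l)+\sum_{i=1}^kc_i(z_i-z_0)\Big]+\sqrt{\delta\tau_l(1+2\hat\kappa)}\,\zeta_l.$$

**Theorem 4.** *Let $k\ge2$, $\ell=\log(\tau_0/\tau_L)$ and $L\ge2e^\lambda\ell$. There is a constant $C_k$, depending only on $k$, such that*

$$\mathrm{TV}\big(\mathrm{Law}(x_L),\ \nu_1*\mathcal N(0,\tau_LI)\big)\le\sqrt{\frac{\mathbb E_{\nu_1}|Z|^2}{4\tau_0}}+\frac{C_k\,e^{3\lambda}d^2\ell^2}{L}.$$

The proof is in Appendix D. Thus two reward evaluations per step leave no error floor. We have not optimized the dependence on $d$ or $\lambda$.

## 4 Necessity of Reward-Dependent Noise

Exactness does not determine the drift, because the noise can change and divergence-free fluxes can be added. The lack of an unbiased estimator for Doob's drift therefore does not rule out other exact rules. The following identity holds for all of them.

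Fix reward values $0\le u_0<u_1\le1$. For $\omega\in\{0,1\}^k$, write $|\omega|=\sum_i\omega_i$ and

$$A_\omega(t,y)=\mathbb E_{t,y}\,\hat A(t,y,z_{1:k},u_{\omega_1},\dots,u_{\omega_k}).$$

**Proposition 5.** *Suppose a $k$-lookahead rule is exact for every deterministic reward with values in $\{u_0,u_1\}$. Let $\theta_*=-1/(e^{\lambda(u_1-u_0)}-1)$. Then, for almost every $(t,y)$,*

$$\sum_{\omega\in\{0,1\}^k}\theta_*^{|\omega|}(1-\theta_*)^{k-|\omega|}A_\omega(t,y)=-I.\tag{5}$$

The proof is in Appendix E. If each lookahead received the higher reward with probability $\theta$, the mean noise would be a polynomial in $\theta$. At the negative value $\theta_*$, where the mean weight vanishes, this polynomial must reproduce the negative diffusion coefficient in (1).

### 4.1 The Trade-off between Lookaheads and Noise

**Theorem 6.** *Fix any $\pi_1$ as in Section 2.1, $\lambda>0$ and $k\ge1$.*

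*(i) No rule whose $\hat A$ does not depend on $r_{1:k}$ is exact.*

*(ii) For $0\le a_-\le a_+<\infty$, an exact rule with $a_-I\preceq\hat A\preceq a_+I$ exists if and only if*

$$\frac{a_+-a_-}{a_++a_-+2}\ \ge\ \tanh^k\frac\lambda2.\tag{6}$$

The proof is in Appendix F. The negative statements use only deterministic $\{0,1\}$-valued rewards. Part (i) includes ODE samplers, for which $\hat A=0$.

By part (ii), the smallest possible peak multiplier is $2/(\coth^k(\lambda/2)-1)$. An exact rule can stay at or below the base noise precisely when $k\ge\log3/\log\coth(\lambda/2)$. For large $\lambda$, this threshold is about $0.55\,e^\lambda$.

**Theorem 7.** *Let a $k$-lookahead rule be exact.*

*(i) Suppose $\hat A=I$ whenever all observed rewards agree. Then $k\ge2$. If $k=2$, then for all $u_0<u_1$ and almost every $(t,y)$,*

$$\tfrac12(A_{01}+A_{10})=\big(2\cosh(\lambda(u_1-u_0))-1\big)I.$$

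*(ii) If $k\le e^\lambda-1$, then for almost every $(t,y)$ and every unit vector $v$,*

$$\sup_r\,v^\top A_t(y)v\ \ge\ \frac{e^{\lambda-2}}k,$$

*where the supremum is over deterministic $\{0,1\}$-valued rewards.*

The proof is in Appendix G. For $2\le k\le e^\lambda-1$, Theorem 3 gives $A_t\preceq(5e^\lambda/k)I$. Leave-One-Out Guidance therefore matches (ii) up to an absolute constant.

### 4.2 Exactness of the Final Law Alone

A rule might leave the path $(\nu_t)$ and still finish at $\nu_1$. A score-form rule cannot do this on every problem.

**Proposition 8.** *Fix a score-form rule. Suppose that, for every $\pi_1$ and every possibly randomized reward, (2) started from $\pi_\varepsilon$ has a solution on $[\varepsilon,1]$ whose final law converges weakly to $\nu_1$ as $\varepsilon\to0$. Then the rule is exact.*

The proof is in Appendix H. Theorems 6 and 7 therefore apply under this weaker requirement. In particular, no other choice of the coefficients $c_0,\dots,c_k$ can make a constant-noise score-form rule always produce the right output.

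## 5 Conclusion

The finite-sample bias of Doob's guidance can be removed by letting lookahead rewards control the noise, and for lookahead rules this is necessary. Steepest Guidance is the linearization of an exact rule that needs only two lookaheads.

Our analysis assumes exact posterior sampling and a linear reward functional, and we report no experiments. For large $\lambda$, the worst-case noise is necessarily of order $e^\lambda/k$, so a biased rule may be preferable when few steps are available.

## A Auxiliary Lemmas

**Lemma 9 (Score identity).** *For bounded Borel $F=F(r_{1:k})$, the functions $\mathbb E_{t,y}F$ and $\mathbb E_{t,y}[FS_i]$ are smooth on $(0,1)\times\mathbb R^d$, and*

$$\nabla_y\mathbb E_{t,y}F=\mathbb E_{t,y}\Big[F\sum_iS_i\Big].$$

*In particular, $\mathbb E_{t,y}S_i=0$ and $\mathbb E_{t,y}[w_iS_i]=\nabla h_t(y)$.*

*Proof.* Let $(Z_i,R_i)$ be independent samples from $\pi_1$ together with their rewards. Then

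$$\mathbb E_{t,y}F=\mathbb E\Big[F(R_{1:k})\prod_i\frac{\varphi_t(y\mid Z_i)}{\pi_t(y)}\Big].$$

Every $(t,y)$-derivative of $\varphi_t(y\mid z)$ is bounded in $z$, locally uniformly in $(t,y)$. We may therefore differentiate under the expectation. Differentiating the $i$th factor in $y$ multiplies it by $S_i$. The last two claims are the one-sample cases $F=1$ and $F=w_1$. ∎

**Lemma 10 (Superposition; Trevisan, 2016, Theorem 2.5).** *Let a weakly continuous curve of probability measures $(\mu_t)$ on a compact time interval solve a Fokker–Planck equation in the sense of distributions. Suppose the drift $B$ and diffusion matrix $\Sigma\succeq0$ are Borel, with $\iint(|B|+\|\Sigma\|)\,d\mu_t\,dt<\infty$. Then the associated martingale problem, and hence the SDE, has a solution with marginals $\mu_t$.*

**Lemma 11 (Criterion for exactness).** *If a rule is exact for $r$, then for every $\psi\in C_c^\infty((0,1)\times\mathbb R^d)$,*

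$$\iint\Big[(g_t+\sigma_t^2\nabla\log\pi_t)\cdot\nabla\psi+\frac{\sigma_t^2}2(A_t+I):\nabla^2\psi\Big]\nu_t\,dy\,dt=0.\tag{7}$$

*For score-form rules the converse holds, and solutions of (2) are pathwise unique.*

*Proof.* Subtracting the weak form of (1) shows that (7) is equivalent to $\nu_t$ solving the Fokker–Planck equation of (2). Necessity then follows from Itô's formula. Its stochastic integral has mean zero because $A$ is locally integrable and $\nu_t$ is locally bounded.

Now consider a score-form rule. Its $A_t$ is bounded. When $y\sim\pi_t$, the vector $(y-\alpha_tz_i)/\beta_t$ is standard Gaussian, so

$$\mathbb E|\nabla\log\pi_t(y)|\le\sqrt d/\beta_t,\qquad\mathbb E|S_i|\le2\sqrt d/\beta_t.$$

Also $\nu_t\le K\pi_t$, the function $f_t$ is linear, and $\int_\varepsilon^1\sigma_t^2/\beta_t\,dt<\infty$ for both schedules. Thus Lemma 10 applies on $[\varepsilon,1]$ and gives the converse.

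By Lemma 9, the drift and the scalar noise multiplier are smooth. The square root of a nonnegative smooth function is locally Lipschitz. This gives uniqueness on $[\varepsilon,1)$, and continuity extends it to $t=1$. ∎

## B Proof of Proposition 2

Put $q=\frac1k\sum_i\mathbb E_{t,y}\hat q_i$ and $m=1+\mathbb E_{t,y}\hat\kappa$. Since $\hat q_i$ is independent of $(z_i,r_i)$, we have $m=h_tq$. By the same independence and Lemma 9,

$$\mathbb E_{t,y}\Big[\frac1k\sum_i(\rho_i-1)S_i\Big]=q\nabla h_t=m\nabla\log h_t,\qquad\mathbb E_{t,y}\Big[\hat\kappa\sum_iS_i\Big]=\nabla m.$$

Consequently,

$$g_t+\sigma_t^2\nabla\log\pi_t=\sigma_t^2(m\nabla\log\nu_t+\nabla m),\qquad\tfrac12(A_t+I)=mI.\tag{8}$$

The integrand in (7) is then $\sigma_t^2\operatorname{div}(m\nu_t\nabla\psi)$, which integrates to zero. The rule has score form, so Lemma 11 applies. ∎

## C Proof of Theorem 3

**Exactness.** With $p_i=w_i/\sum_jw_j$, we have $\rho_i=(k-1)p_i/(1-p_i)$. This is a convex function of $p_i$, and the $p_i$ average to $1/k$. Jensen's inequality gives $\hat\kappa\ge0$, and Proposition 2 gives exactness.

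**Noise.** Let $\bar w\ge1$ be the average of $k-1$ weights, and write $h=h_t(y)$. We have the identity

$$\frac h{\bar w}-1=-\frac{\bar w-h}h+\frac{(\bar w-h)^2}{h\bar w}.$$

Taking expectations and using $1\le w_1\le K$,

$$\mathbb E_{t,y}\hat\kappa\le\frac{\operatorname{Var}_{t,y}(w_1)}{(k-1)h}\le\frac{(K-h)(h-1)}{(k-1)h}\le\frac{(\sqrt K-1)^2}{k-1}.$$

**Initialization.** Reweight the solution started from $\nu_\varepsilon$ by $(\pi_\varepsilon/\nu_\varepsilon)(Y_\varepsilon)$. This gives the solution started from $\pi_\varepsilon$, so data processing yields $\mathrm{KL}(\pi_1^g\mid\nu_1)\le\mathrm{KL}(\pi_\varepsilon\mid\nu_\varepsilon)$. For any coupling $(Z,Z')$ of $\pi_1$ and $\nu_1$, joint convexity of KL bounds the right side by $\alpha_\varepsilon^2\,\mathbb E|Z-Z'|^2/(2\beta_\varepsilon^2)$. ∎

## D Proof of Theorem 4

Write $\nu^\tau=\nu_1*\mathcal N(0,\tau I)$, and let $P_l$ be the kernel of step $l$. Note that $\delta\le\ell/L\le1/(2K)$. Convexity of KL and Pinsker's inequality bound the initial distance to $\nu^{\tau_0}$ by the first term in the theorem. Markov kernels contract total variation, so it suffices to prove

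$$\mathrm{TV}(\nu^{\tau_l}P_l,\ \nu^{\tau_{l+1}})\le C_kK^3d^2\delta^2.\tag{9}$$

Rescaling the data, we may take $\tau_l=1$. Let $\phi$ be the standard Gaussian density, $p=\pi_1*\phi$ and $\nu=\nu_1*\phi$. Let $\Pi$ be the law of $k+1$ independent samples from $\pi_1$ with their rewards. If $x\sim\nu$, the state and its lookaheads have joint density

$$Q=\nu(x)\prod_{i=0}^k\frac{\phi(\xi_i)}{p(x)},\qquad\xi_i=x-z_i,$$

with respect to $dx\,d\Pi$. Put

$$M=1+\hat\kappa\in[1,K],\qquad a=2M-1,\qquad V=-M\xi_0+\sum_{i=1}^kc_i(\xi_0-\xi_i).$$

Here $|c_i|\le2K$. For fixed lookaheads and rewards, $M$, $a$ and the $c_i$ are constants, and $\nabla_xV=-MI$.

**Step 1: derivative bounds.** Call any of

$$\frac{\partial^{\mathbf n}\nu}{\nu}(x),\qquad\frac{\partial^{\mathbf n}p}{p}(x),\qquad\frac{\partial^{\mathbf n}\phi}{\phi}(\xi_i),\qquad1\le|\mathbf n|\le4,$$

a *factor*. The third is a Hermite polynomial in $\xi_i$, up to sign. The first two are conditional expectations of that polynomial at a standard Gaussian vector, under $\nu$ and $p$ respectively.

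If $\nu$ is replaced by $p$ in $Q$, each $\xi_i$ becomes standard Gaussian. Since $\nu\le Kp$, Jensen's inequality shows that every factor has fourth moment at most $CK$ under $Q$. By Hölder's inequality, a product of at most four factors has absolute mean at most $CK$.

Each coordinate $V_j$ is a linear combination of factors with coefficients at most $C_kK$. Each differentiation of $Q$ times a product of factors adds at most one factor to each term. Therefore, for all coordinates $j,n$,

$$\|\partial_j\partial_n(V_jV_nQ)\|_1+\|a\,\partial_j\partial_n^2(V_jQ)\|_1+\|a^2\partial_j^2\partial_n^2Q\|_1\le C_kK^3,\tag{10}$$

where the norms are in $L^1(dx\,d\Pi)$. The lower-order derivatives are integrable for the same reason.

**Step 2: matching the first order.** Take $\psi\in C_c^\infty(\mathbb R^d)$ with $|\psi|\le1$. For $0\le s\le\delta$, define

$$\psi_s(x)=\mathbb E_\zeta\,\psi(x+sV+\sqrt{sa}\,\zeta),\qquad F(s)=\iint\psi_sQ\,dx\,d\Pi,\qquad G(s)=\int\psi\,d\nu^{1-s}.$$

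Then $F(0)=G(0)$. The lookahead $z_0$ is conditionally independent of the others, so averaging over it replaces it by the posterior mean. In the present coordinates, (8) then reads $\mathbb E[V\mid x]=m\nabla\log\nu+\nabla m$ and $\mathbb E[a\mid x]=2m-1$. Hence

$$F'(0)=\int\Big[\operatorname{div}(m\nu\nabla\psi)-\tfrac12\nu\Delta\psi\Big]dx=-\tfrac12\int\Delta\psi\,d\nu=G'(0).$$

**Step 3: the remainder.** Put $\eta=(1-sM)^{-1}\le2$. The map $x\mapsto x+sV$ has Jacobian $\eta^{-1}I$, so

$$F''(s)=\iint\Big[\eta^2V^\top\nabla^2\psi_sV+\eta^3a\,V\cdot\nabla\Delta\psi_s+\tfrac14\eta^4a^2\Delta^2\psi_s\Big]Q\,dx\,d\Pi.$$

Integrate by parts in $x$. This is justified by Step 1, since $\psi_s$ has bounded derivatives. As $|\psi_s|\le1$, (10) gives $|F''(s)|\le C_kK^3d^2$. Also $|G''(s)|\le\frac14\|\Delta^2\nu^{1-s}\|_1\le Cd^2$.

Taylor's theorem now gives $|F(\delta)-G(\delta)|\le C_kK^3d^2\delta^2$. Taking the supremum over $\psi$ proves (9). ∎

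## E Proof of Proposition 5

For a bounded Borel function $\theta:\mathbb R^d\to\mathbb R$, define

$$A^\theta(t,y)=\sum_\omega\mathbb E_{t,y}\Big[\hat A(t,y,z_{1:k},u_{\omega_1},\dots,u_{\omega_k})\prod_i\theta(z_i)^{\omega_i}(1-\theta(z_i))^{1-\omega_i}\Big],$$

and define $g^\theta$ in the same way. Write $N_t\chi(y)=\int\varphi_t(y\mid z)\chi(z)\pi_1(dz)$. For a test function $\psi$, set

$$\Phi(\theta)=\iint\Big[(g^\theta+\sigma_t^2\nabla\log\pi_t)\cdot\nabla\psi+\frac{\sigma_t^2}2(A^\theta+I):\nabla^2\psi\Big]N_t(\theta-\theta_*)\,dy\,dt.$$

**Step 1: $\Phi$ vanishes on indicators.** Let the reward be $u_1$ on a Borel set $B$ and $u_0$ elsewhere. The mean coefficients are $g^{\mathbf 1_B}$ and $A^{\mathbf 1_B}$, and $w$ is a positive multiple of $\mathbf 1_B-\theta_*$. So (7) gives $\Phi(\mathbf 1_B)=0$.

**Step 2: $\Phi$ vanishes identically.** First let $0\le\theta\le1$. Since $\pi_1$ has no atoms, we can choose $B_n$ with $\pi_1(B_n\cap C)=\int_C\theta\,d\pi_1$ for every dyadic cube $C$ of side $2^{-n}$. Then, for each $j$ and each $T\in L^1(\pi_1^{\otimes j})$,

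$$\int T\prod_{i\le j}\mathbf 1_{B_n}(z_i)\,d\pi_1^{\otimes j}\longrightarrow\int T\prod_{i\le j}\theta(z_i)\,d\pi_1^{\otimes j}.\tag{11}$$

Indeed, equality holds for large $n$ when $T$ is the indicator of a product of dyadic cubes, and these indicators span a dense subspace.

By Fubini's theorem and the domination in Definition 1, $\Phi$ is a finite sum of such integrals with $0\le j\le k+1$. Hence $\Phi(\theta)=0$.

For general bounded $\theta$, the polynomial $s\mapsto\Phi(\frac12+s(\theta-\frac12))$ vanishes near $s=0$. It therefore vanishes at $s=1$.

**Step 3: expansion at $\theta_*$.** Put $G=g^{\theta_*}+\sigma_t^2\nabla\log\pi_t$ and $\Sigma=\frac12\sigma_t^2(A^{\theta_*}+I)$. For bounded $\chi$, the coefficient of $s$ in $\Phi(\theta_*+s\chi)$ must vanish:

$$\iint(G\cdot\nabla\psi+\Sigma:\nabla^2\psi)\,N_t\chi\,dy\,dt=0.\tag{12}$$

**Step 4: deconvolution.** Choose a countable family of functions $\psi_0\in C_c^\infty(\mathbb R^d)$ such that, on each ball $\{|y|\le n\}$, every monomial of degree at most two agrees with some member. In (12), take $\psi$ to be $\psi_0$ times an arbitrary test function of time, and take $\chi$ to be the indicator of a dyadic cube.

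It follows that, for almost every $t$ and every $\psi_0$ in the family, $U=G\cdot\nabla\psi_0+\Sigma:\nabla^2\psi_0$ is integrable with compact support, and

$$\int U(y)\varphi_t(y\mid z)\,dy=0\qquad\text{for }\pi_1\text{-almost every }z.$$

The left side is real analytic in $z$. Since $\pi_1$ has a density, it vanishes on a set of positive Lebesgue measure, and hence everywhere. Gaussian convolution is injective on $L^1$, so $U=0$ almost everywhere.

Linear monomials now give $G=0$, and quadratic monomials give $\Sigma=0$. Thus $A^{\theta_*}=-I$, which is (5). ∎

## F Proof of Theorem 6

Take $u_0=0$ and $u_1=1$, so that $\theta_*=-1/(K-1)$. The weights in (5) sum to $1$. Their absolute values sum to $c^k$, where $c=1-2\theta_*=\coth(\lambda/2)$.

**Part (i).** All the $A_\omega$ equal one positive semidefinite matrix. By (5), that matrix would be $-I$, a contradiction.

**Part (ii), necessity.** The positive weights sum to $(c^k+1)/2$, and the negative weights sum to $-(c^k-1)/2$. So (5) implies

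$$-1\ \ge\ a_-\frac{c^k+1}2-a_+\frac{c^k-1}2,$$

which rearranges to (6).

**Part (ii), sufficiency.** Put $m_0=(a_++a_-+2)/4$ and $v_i=1-2w_i/(K+1)$, so that $|v_i|\le\tanh(\lambda/2)$. In Proposition 2, choose

$$\hat q_i=\frac{2km_0}{K+1}\prod_{j<i}v_j.$$

The sum defining $\hat\kappa$ telescopes:

$$1+\hat\kappa=m_0\sum_i(1-v_i)\prod_{j<i}v_j=m_0\Big(1-\prod_iv_i\Big).$$

Hence

$$1+2\hat\kappa=\frac{a_++a_-}2-\frac{a_++a_-+2}2\prod_iv_i.$$

Under (6), this lies in $[a_-,a_+]$. In particular it is nonnegative, so Proposition 2 shows that the rule is exact. ∎

## G Proof of Theorem 7

**Part (i).** If $k=1$, the hypothesis says that $\hat A=I$ always, which contradicts Theorem 6(i). If $k=2$, then $A_{00}=A_{11}=I$, and (5) becomes

$$I+2\theta_*(1-\theta_*)\big(\tfrac12(A_{01}+A_{10})-I\big)=-I.$$

The claim follows from $-1/(\theta_*(1-\theta_*))=2\cosh(\lambda(u_1-u_0))-2$.

**Part (ii).** Take $u_0=0$ and $u_1=1$. Fix $(t,y)$ where (5) holds and $\mathbb E_{t,y}H<\infty$. Let $s_j=\sum_{|\omega|=j}v^\top A_\omega v\ge0$. Then (5) gives $\sum_js_j(-K)^{-j}=-(1-1/K)^k$. Since $k\le K-1$,

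$$\sum_{j\ge1}s_jK^{-j}\ge(1-1/K)^k\ge e^{-1}.$$

For the constant function $\theta=1/(k+1)$, it follows that

$$v^\top A^\theta v=\Big(\frac k{k+1}\Big)^k\sum_js_jk^{-j}\ \ge\ \frac1e\cdot\frac Kk\sum_{j\ge1}s_jK^{-j}\ \ge\ \frac K{e^2k}.$$

By (11), $A^\theta(t,y)$ is the limit of the mean noise matrices for the rewards $\mathbf 1_{B_n}$. ∎

## H Proof of Proposition 8

Use the coordinates of Section 3.2, in which $d\tau=-\sigma_t^2\alpha_t^{-2}dt$. Let $(Z,R)$ be a sample from $\pi_1$ with its reward, and let $\phi_\tau$ be the density of $\mathcal N(0,\tau I)$. Define

$$P_\tau(x,\cdot)=\mathbb E[\phi_\tau(x-Z)\mathbf 1\{R\in\cdot\}],\qquad p_\tau(x)=P_\tau(x,[0,1]).$$

With $-\tau$ as time, the mean dynamics has diffusion matrix $(\mathbb Ea)I$ and drift $(1+\mathbb Ec_0)\nabla\log p_\tau+\sum_i\mathbb E[c_iS_i]$, where the scores are now taken in $x$. These expectations are integrals against products of $P_\tau/p_\tau$ and its $x$-gradient. The coefficients therefore depend on the problem and on $\tau$ only through $P_\tau$.

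Fix $s>0$. Replace $(Z,R)$ by $(Z+\sqrt s\,\xi,R)$, with $\xi$ an independent standard Gaussian vector. This defines another data law with a randomized reward, and it replaces $P_\tau$ by $P_{\tau+s}$. Its tilted target is $\nu_1*\phi_s$.

By uniqueness, running the new problem from noise level $T$ to $0$ has the same law as running the original problem from $T+s$ to $s$. Apply the hypothesis to the new problem and let $T\to\infty$. The marginal of the original process at level $s$ then converges weakly to $\nu_1*\phi_s$.

Since $s$ was arbitrary, the marginals of (2) converge to $\nu_t$ for every $t\in(0,1)$ as $\varepsilon\to0$. The coefficients are continuous and test functions have compact support. By dominated convergence, $\nu_t$ solves the Fokker–Planck equation of (2). This is (7), so Lemma 11 gives exactness. ∎
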